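\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\ejr}{\ensuremath{\mathit{EJR}}\xspace}
\newcommand{\pjr}{\ensuremath{\mathit{PJR}}\xspace}
\newcommand{\pav}{\ensuremath{\mathit{PAV}}\xspace}
\newcommand{\score}{\mathit{sc}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}

\title{The Number of Passes Needed to Achieve\\ Extended Justified Representation with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the selection of $k$ out of $m$ candidates from the approval ballots of $n$ voters. The candidates are read one at a time in a fixed worst-case order, and memory is polynomial in $n$, $k$ and $\log m$. One pass is known to suffice for proportional justified representation (PJR). We prove that extended justified representation (EJR) needs $\Omega(\log k/\log\log k)$ passes. We also show that the best approximation of EJR achievable in $p$ passes is $\Theta(\log^{(p)}k)$, where $\log^{(p)}$ is the $p$-fold iterated logarithm. Even a constant approximation therefore needs $\log^*k-O(1)$ passes. The lower bounds are unconditional and hold for randomized algorithms with unlimited running time. They use elections with up to $4^n$ candidates.
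\end{abstract}

\maketitle

\section{Introduction}

In approval-based committee voting, every voter marks the candidates that she finds acceptable, and $k$ candidates are then elected (see \cite{LS23} for a survey). Two standard requirements on the outcome are \emph{extended justified representation} (\ejr)~\cite{ABC17} and the weaker \emph{proportional justified representation} (\pjr)~\cite{SEL17}. Both give a group of voters with common candidates a claim to seats in proportion to its size.

Aziz and Huang~\cite{AH17} and Skowron et al.~\cite{SLES17} showed that a committee satisfying \ejr can be found in polynomial time (see also \cite{AEH18}). The algorithm of Aziz and Huang, MaxSwapPAV, repeatedly makes the swap that most increases the score of Proportional Approval Voting (\pav). They concluded that \ejr lends itself to efficient computation as well as \pjr does. We ask how far this conclusion extends beyond polynomial time.

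A useful feature of MaxSwapPAV is that it never needs to hold the whole election. To find the best swap, it stores the supporters of the current committee members and reads the other candidates one at a time. This matters when the candidates are proposals or texts and far outnumber the voters. The cost is one pass over the candidates for each swap. The later Greedy Justified Candidate Rule~\cite{BP23} achieves \ejr in $k$ passes. For \pjr, the Greedy Budgeting rule of Do et al.~\cite{DHLS22} needs only one pass. This raises the following question.
\begin{quote}
\emph{Can an algorithm with limited memory achieve \ejr, or a constant approximation of it, in a constant number of passes over the candidates?}
\end{quote}

The closest earlier result is also due to Do et al.~\cite{DHLS22}. They studied online rules, which accept or reject each candidate irrevocably on arrival, and proved that the best approximation of \ejr for such rules is $(1+o(1))\ln k$. Their lower bound rests on irrevocability, so it does not cover an algorithm that can swap a member out or read the candidates again. Other lower bounds concern particular procedures, such as local search for \pav~\cite{KE24,Droop26} or the parallel evaluation of specific rules~\cite{FHH25}. Dey et al.~\cite{DTH17} studied streams of voters instead of candidates. To our knowledge, no lower bound for \ejr was known for more than one pass over the candidates.

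\paragraph{Contributions}
We answer the question negatively. Candidates are read in a fixed worst-case order. Our lower bounds hold for all sufficiently large $k$, all multiples $n$ of $k$ with $n\ge k^3$, and all randomized algorithms with at most $2^{n/(2k^2)}$ bits of memory. The hard elections have $m\le 4^n$ candidates, so this covers every memory bound that is polynomial in $n$, $k$ and $\log m$.
\begin{itemize}
\item Achieving \ejr takes more than $\log k/(7\log\log k)$ passes (Theorem~\ref{thm:exact}). This separates \ejr from \pjr.
\item With $p$ passes, the best approximation factor for \ejr is $\Theta(\log^{(p)}k)$, with constants that do not depend on $p$. The upper bound is attained by a deterministic polynomial-time algorithm based on the \pav-score (Theorem~\ref{thm:upper}), and Theorem~\ref{thm:approx} is the matching lower bound.
\end{itemize}
For $p=1$, the second result extends the lower bound of Do et al., up to a constant factor, from online rules to all one-pass algorithms within the memory bound.

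Several of our tools come from streaming and communication complexity. Chakrabarti and Wirth~\cite{CW16} used a tree of nested sets for set cover, and encoded a pointer from $u$ to its child $v$ by the difference $X_u\setminus X_v$. Their argument builds on tree pointer jumping~\cite{CCM08} and round elimination~\cite{MNSW98}. Hiding several relevant subinstances among many decoys is the approach of Alon et al.~\cite{ANRW15} and of Assadi and Khanna~\cite{AK18}. The new difficulty is that a committee satisfying \ejr always exists, and that a single well-represented voter satisfies a whole group. Decoy candidates may therefore offer cheap alternative solutions. We exclude these by putting prices on the voters and admitting only decoys that are cheap under every possible hidden solution.

\section{Representation Properties and Passes}

There is a set $N$ of $n$ voters, a set $C=\{1,\dots,m\}$ of candidates, and a committee size $k\le m$. Voter $i$ approves of the set $A_i\subseteq C$, and $N_c=\{i\in N: c\in A_i\}$ is the set of \emph{supporters} of $c$. A \emph{committee} is a set $W\subseteq C$ of size $k$. When $W$ is clear, we write $u_i=|A_i\cap W|$. We put $q=n/k$ and call $\mu(X)=|X|/q$ the \emph{mass} of $X\subseteq N$. Thus $\mu(N)=k$.

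\begin{definition}[\ejr and \pjr]
Let $\alpha\ge1$. A committee $W$ satisfies \emph{$\alpha$-\ejr} if, for every integer $1\le\ell\le k$ and every $X\subseteq N$,
\[
\mu(X)\ge\alpha\ell \text{ and } \Big|\bigcap_{i\in X}A_i\Big|\ge\ell \implies \max_{i\in X}u_i\ge\ell .
\]
\ejr is the case $\alpha=1$. \pjr is obtained from \ejr by weakening the conclusion to $|W\cap\bigcup_{i\in X}A_i|\ge\ell$.
\end{definition}

\begin{definition}[Pass algorithm]
An algorithm with \emph{$p$ passes and $s$ bits} knows $n$, $m$ and $k$, and reads the list $N_1,\dots,N_m$ in this order $p$ times. After each set it retains only an $s$-bit state. The new state may be any function of the old state, the set just read, its position and the number of the pass. The algorithm outputs the positions of the committee members as a function of its final state. The initial state, the updates and the output may all depend on a random string, which is not counted as memory.
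\end{definition}

The two greedy rules from the introduction need only $O(n\log(k+1)+k\log m)$ bits. Greedy Budgeting gives each voter $k$ tokens and buys a candidate for $n$ tokens whenever its supporters can afford it. It satisfies \pjr after one pass~\cite[Theorem~5.1]{DHLS22}. The Greedy Justified Candidate Rule can be run with one pass for each $\ell=k,\dots,1$. In that pass it adds every unelected candidate that has at least $\ell q$ supporters with fewer than $\ell$ representatives so far.

We write $\log$ for the binary logarithm. Let $\log^{(0)}k=k$ and $\log^{(p+1)}k=\max\{1,\log\log^{(p)}k\}$. The least $p$ with $\log^{(p)}k=1$ is $\log^*k$.

\section{PAV-score and Passes}

We begin with the upper bound. Let $H(t)=\sum_{j=1}^t1/j$. The \pav-score of a set $V\subseteq C$ of any size is
\[
\score(V)=\sum_{i\in N}H(|A_i\cap V|).
\]
This function is monotone and submodular. The \emph{marginal contribution} of $c\in V$ is $\score(V)-\score(V\setminus\{c\})$. To \emph{shrink $V$ to size $\kappa$} is to delete a member of smallest marginal contribution repeatedly, until at most $\kappa$ members remain. The next lemma iterates an observation from \cite{ABC17,AH17}.

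\begin{lemma}\label{lem:shrink}
If $|V|\ge\kappa\ge1$, then shrinking $V$ to size $\kappa$ lowers its score by at most $n\ln(|V|/\kappa)$.
\end{lemma}
\begin{proof}
Each voter adds at most $1$ to the sum of the marginal contributions. A deletion from a set of size $t$ therefore costs at most $n/t$, and $\sum_{t=\kappa+1}^{|V|}1/t\le\ln(|V|/\kappa)$.
\end{proof}

Algorithm~\ref{alg:shrink} (ShrinkPAV) only adds candidates during a pass, and only deletes them between passes.

\begin{algorithm}[h!]
\caption{ShrinkPAV with $p$ passes}\label{alg:shrink}
\begin{algorithmic}[1]
\STATE $\kappa\leftarrow\lfloor k/(11\log^{(p)}k)\rfloor$; if $\kappa=0$, return any committee.
\STATE $V\leftarrow\emptyset$
\FOR{$t=1,\dots,p$}
\STATE Shrink $V$ to size $\kappa$.
\FOR{$c=1,\dots,m$}
\STATE If $\score(V\cup\{c\})-\score(V)\ge n/\kappa$, add $c$ to $V$.
\ENDFOR
\ENDFOR
\RETURN any committee that contains $V$.
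\end{algorithmic}
\end{algorithm}

Let $V_t$ be the set held at the end of pass $t$. By submodularity,
\begin{equation}\label{eq:stable}
\score(V_t\cup\{c\})-\score(V_t)<n/\kappa\qquad\text{for all }c\in C.
\end{equation}

\begin{lemma}\label{lem:size}
If $\kappa\ge1$, then $|V_t|\le11\kappa\log^{(t)}k$ for $1\le t\le p$.
\end{lemma}
\begin{proof}
Put $y_0=k$ and $y_t=\max\{1,|V_t|/\kappa\}$. We claim that $y_t\le4+2\ln y_{t-1}$. We may assume that $y_t>1$, and we use $\ln y\le y/2$.

For $t=1$ we have $ny_1\le\score(V_1)\le n(1+\ln k+\ln y_1)$, which gives the claim. For $t\ge2$, let $U$ and $U'$ be the results of shrinking $V_{t-1}$ and $V_t$ to size $\kappa$. Pass $t$ adds at least $\kappa(y_t-1)$ candidates to $U$, and each raises the score by at least $n/\kappa$. Two applications of Lemma~\ref{lem:shrink} give
\[
\score(U')\ge\score(V_{t-1})-n\ln y_{t-1}+n(y_t-1)-n\ln y_t .
\]
On the other hand, \eqref{eq:stable} and submodularity give
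\[
\score(U')\le\score(V_{t-1}\cup U')\le\score(V_{t-1})+n.
\]
Hence $y_t-\ln y_t\le2+\ln y_{t-1}$, and the claim follows.

Finally, $4+2\ln(11\lambda)\le11\max\{1,\log\lambda\}$ for all $\lambda\ge1$. By induction, $y_t\le11\log^{(t)}k$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $p\ge1$, ShrinkPAV returns a committee that satisfies $(22\log^{(p)}k)$-\ejr. It makes $p$ passes, uses $O(k\log(k+1)(n+\log m))$ bits, and spends polynomial time on each pass.
\end{theorem}
\begin{proof}
Let $\alpha=22\log^{(p)}k$. If $\kappa=0$, then $\alpha>k$ and every committee satisfies $\alpha$-\ejr. Otherwise $\alpha\ge k/\kappa$. By Lemma~\ref{lem:size}, $|V_p|\le k$, and the algorithm stores $O(k\log k)$ candidates with their supporters at any time.

Suppose that a group $X$ violates $\alpha$-\ejr for some $\ell$. Then one of its common candidates is unelected. Adding this candidate to $V_p$ raises the score by at least $|X|/\ell\ge\alpha n/k\ge n/\kappa$, which contradicts \eqref{eq:stable}.
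\end{proof}

\section{Hidden Leaves}\label{sec:hidden}

Both lower bounds use the same way of hiding candidates. From now on, $k$ is larger than a suitable absolute constant, $n$ is a multiple of $k$ with $n\ge k^3$, and
\[
M=\lfloor2^{n/k^2}\rfloor .
\]
Let $p\le\log k$, and let $r_1,\dots,r_p$ be positive integers whose product is at most $\log k$.

Define a tree $T$ whose root has height $p$ and whose leaves have height $0$. A node $v$ of height $h\ge1$ has one child $v[x_1,\dots,x_j]$ for every $1\le j\le r_h$ and every $(x_1,\dots,x_j)\in\{1,\dots,M\}^j$. We say that this child lies in \emph{slot} $j$. The node $v$ has at most $2M^{r_h}$ children, and $\log M\le q/k$. Hence the number of nodes satisfies
\begin{equation}\label{eq:tree}
\ln|T|=O\big(q\log^2k/k\big).
\end{equation}

For a family $\calF$ of sets of voters, the \emph{block} $B(\calF)$ is a list of exactly $k2^n$ candidates. For each $G\in\calF$ it contains $k$ candidates whose set of supporters is $G$. The other candidates in the block have no supporters.

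Suppose that we are given a family $\calF_v$ for every leaf $v$, and a family $\calF_{v,x}$ for every node $v$ of height $h\ge1$ and every $x\in\{1,\dots,M\}^{r_h}$. We define a random list of candidates $S(v)$ recursively.
\begin{itemize}
\item If $v$ is a leaf, $S(v)$ consists of $M$ blocks. One of them, chosen uniformly at random, is $B(\calF_v)$ and is called the \emph{live} block. The others are $B(\emptyset)$.
\item If $v$ has height $h\ge1$, draw independent uniform \emph{pointers} $x_1,\dots,x_{r_h}\in\{1,\dots,M\}$. For $j=1,\dots,r_h$, and within each $j$ for $y=1,\dots,M$, list an independent sample of $S(v[x_1,\dots,x_{j-1},y])$. Then append $B(\calF_{v,x})$.
\end{itemize}
The election is $S(\mathrm{root})$. The length of $S(v)$ depends only on the height of $v$, and
\[
m\le k2^nM\prod_{h=1}^p(2r_hM)\le4^n .
\]

The root is \emph{true}. If $v$ is true and has pointers $x$, then its children $v[x_1,\dots,x_j]$ are true, one in each slot. A \emph{route} is a choice of one slot at each height, and it leads to exactly one true leaf. We use the same terms inside $S(v)$, with $v$ in place of the root. A set of positions \emph{hits} a leaf if it contains a position in the live block of that leaf.

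Nothing in the list depends on a pointer until all the alternatives for that pointer have gone by. So an algorithm should descend only one level per pass. The next lemma proves this by round elimination.

\begin{lemma}\label{lem:hidden}
Fix a node $v$ of height $h$ and a route from $v$. Consider an algorithm with $h$ passes over $S(v)$ and $s$ bits that outputs at most $k$ positions. It hits the true leaf on this route with probability at most
\[
k/M+h\sqrt{2^hs/M}.
\]
\end{lemma}
\begin{proof}
We use induction on $h$. For $h=0$ the output is independent of the live block and meets at most $k$ of the $M$ blocks.

Let $h\ge1$, call the algorithm $\mathcal A$, and let $j$ be the first slot of the route. Condition on the random string of $\mathcal A$, on $x_1,\dots,x_{j-1}$, and on the samples in the slots before $j$. Let $S_1,\dots,S_M$ be the samples in slot $j$, each with all the random choices made inside it. They are independent of each other and of $x_j$. Let $U$ be the part of the list after slot $j$. Given $x_j$, it is independent of $S_1,\dots,S_M$.

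Let $\theta$ be the state of $\mathcal A$ at the end of slot $j$ in the first pass. It is a function of $S_1,\dots,S_M$. By independence and the chain rule for mutual information,
\[
\sum_{y=1}^MI(S_y;S_{<y},\theta)=\sum_{y=1}^MI(S_y;\theta\mid S_{<y})=I(S_1,\dots,S_M;\theta)\le s .
\]
Let $\delta_y$ be the total variation distance between the law of $(S_y,(S_{<y},\theta))$ and the product of its two marginals. By Pinsker's inequality and concavity, the average of the $\delta_y$ is at most $\sqrt{s/M}$.

For each $y$ we build an algorithm $\mathcal B_y$ whose input $S$ is a sample of $S(v[x_1,\dots,x_{j-1},y])$. Using its random string, $\mathcal B_y$ draws:
\begin{itemize}
\item a pair $(S_{<y},\theta)$ from its marginal law;
\item a list $U$ from its law given $x_j=y$;
\item for every state $\sigma$, a tuple $S^\sigma_{>y}$ from the law of $(S_{y+1},\dots,S_M)$ conditioned on taking the first pass of $\mathcal A$ from $\sigma$ to $\theta$. If this event is impossible, the tuple is arbitrary.
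\end{itemize}
From $\theta$ and $U$ it computes the state of $\mathcal A$ at the end of the first pass. If $h=1$, this already gives the output of $\mathcal A$. Otherwise $\mathcal B_y$ simulates passes $2,\dots,h$ of $\mathcal A$, with $S$ in the place of $S_y$. While it reads $S$ for the first time, it also runs the first pass of $\mathcal A$ on $S$, starting from the state reached after $S_{<y}$. This produces a state $\sigma$. It stores $\sigma$ and uses $S^\sigma_{>y}$ as the rest of slot $j$ in all the simulated passes. In the end it outputs those positions chosen by $\mathcal A$ that lie in $S$. So $\mathcal B_y$ has $h-1$ passes and $2s$ bits.

Suppose for a moment that $(S,(S_{<y},\theta))$ had the joint law of $(S_y,(S_{<y},\theta))$. Given $S_{\le y}$ and $\theta$, the true law of $S_{>y}$ is the law from which $S^\sigma_{>y}$ was drawn. Hence $\mathcal B_y$ would simulate $\mathcal A$ exactly, conditioned on $x_j=y$. In fact $S$ is independent of $(S_{<y},\theta)$, which changes the probability of any event by at most $\delta_y$. By induction, given $x_j=y$, the algorithm $\mathcal A$ hits the leaf with probability at most
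\[
k/M+(h-1)\sqrt{2^{h-1}\cdot2s/M}+\delta_y .
\]
Averaging over $y$ completes the proof.
\end{proof}

Since $p\le\log k$ and $n/k^2\ge k$, Lemma~\ref{lem:hidden} has the following consequence.
\begin{equation}\label{eq:hit}
\parbox{0.85\linewidth}{For each route, an algorithm with at most $p$ passes and $2^{n/(2k^2)}$ bits hits the true leaf on that route with probability at most $1/10$.}
\end{equation}

It remains to choose the families so that representative committees must hit true leaves. We do this with prices. Given a price $\pi(i)\ge0$ for each voter, let $\pi(G)=\frac1q\sum_{i\in G}\pi(i)$. For every committee $W$,
\begin{equation}\label{eq:count}
\sum_{c\in W}\pi(N_c)=\frac1q\sum_{i\in N}\pi(i)\,u_i .
\end{equation}
We also use the Chernoff bounds. A binomial variable with mean at most $b$ exceeds $2b$ with probability at most $e^{-b/3}$. One with mean $b$ is below $b/2$ with probability at most $e^{-b/8}$.

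\section{A Lower Bound for EJR}\label{sec:exact}

In this section $r_h=1$ for all $h$, so there is one true leaf. Put
\[
D=\lceil\log^2k\rceil,\quad p=\Big\lfloor\frac{\log k}{3\log D}\Big\rfloor,\quad a=\frac{k}{D^p},\quad L=\lceil\sqrt k\rceil,\quad L_h=L+h .
\]
For large $k$ we have $p\ge\log k/(7\log\log k)$, $a\ge k^{2/3}\ge\max\{L,D\}$, and $L_p+1\le2L\le k$. Two nodes are \emph{unrelated} if neither lies in the subtree of the other.

\begin{lemma}\label{lem:regions}
There are sets $X_v\subseteq N$ for $v\in T$, with $X_{\mathrm{root}}=N$ and $X_w\subseteq X_v$ whenever $w$ is a child of $v$, such that:
\begin{enumerate}
\item[(a)] $\mu(X_\tau)\ge a/2$ for every leaf $\tau$;
\item[(b)] $\mu(X_v\cap X_w)\le2aD^{d-1}$ whenever $v$ and $w$ are unrelated and $w$ has height $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each child $w$ of $v$, let each voter of $X_v$ join $X_w$ independently with probability $1/D$. The expected mass of a leaf's set is $a$. In (b), let $v$ have height $h$ and let the lowest common ancestor of $v$ and $w$ have height $e>h$. The expected mass of $X_v\cap X_w$ is $aD^{h+d-e}\le aD^{d-1}$. As $a\ge D$, each of the at most $2|T|^2$ conditions fails with probability at most $e^{-q/8}$. By \eqref{eq:tree}, they all hold with positive probability.
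\end{proof}

Fix such sets. For a leaf $\tau$, let $\tau_h$ be its ancestor of height $h$, with $\tau_0=\tau$. The sets
\[
Y_0^\tau=X_\tau,\qquad Y_h^\tau=X_{\tau_h}\setminus X_{\tau_{h-1}}\quad(1\le h\le p)
\]
partition $N$. Define the prices
\[
\pi_\tau(i)=\begin{cases}2/L_0&\text{if }i\in Y_0^\tau,\\ 1/L_h&\text{if }i\in Y_h^\tau\text{ and }h\ge1.\end{cases}
\]

\begin{definition}[Admissible set]
Let $v$ have height $h$. A set $G\subseteq X_v$ is \emph{admissible for $v$} if $\mu(G)\in\{1,\dots,L_h\}$ and $\pi_\tau(G)\le1$ for every leaf $\tau$ outside the subtree of $v$.
\end{definition}

For a leaf $v$, let $\calF_v$ consist of all sets admissible for $v$. For any other node $v$, let $\calF_{v,x}$ consist of the sets that are admissible for $v$ and disjoint from $X_{v[x]}$. Admissibility refers to all leaves at once, so it does not depend on any pointer. These families are therefore of the form required in Section~\ref{sec:hidden}.

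The idea is as follows. If $\tau$ is the true leaf, \ejr forces almost every voter of $Y^\tau_h$ to have nearly $L_h$ representatives. Because the prices on $Y_0^\tau$ are doubled, this costs more than $k$ in total. Only candidates in the live block of $\tau$ can have a price above $1$. For this argument to work, admissibility must leave enough sets, and the next lemma shows that it does.

\begin{lemma}\label{lem:dense}
Let $v$ have height $h$, let $\ell\in\{1,\dots,L_h\}$, and put $t=L_h+1-\ell$. Every $Z\subseteq X_v$ with
\[
\mu(Z)\ge2L+\frac{32aL}{Dt}
\]
contains a set of mass $\ell$ that is admissible for $v$.
\end{lemma}
\begin{proof}
Let $\tau$ be a leaf outside the subtree of $v$, and let $\tau_e$ be the lowest common ancestor of $\tau$ and $v$. Then $e>h$ and $Z\subseteq X_{\tau_e}$, so
\[
\pi_\tau(Z)=\frac{\mu(Z)}{L_e}+\sum_{d=0}^{e-1}\mu(Z\cap X_{\tau_d})\Big(\frac1{L_d}-\frac1{L_{d+1}}\Big)+\frac{\mu(Z\cap X_\tau)}{L}.
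\]
For $d<e$ the nodes $v$ and $\tau_d$ are unrelated, so Lemma~\ref{lem:regions}(b) applies. The last term is at most $2a/(DL)$. The sum is at most
\[
\sum_{d=0}^{p-1}\frac{2aD^{d-1}}{L^2}\le\frac{4k}{D^2L^2}\le\frac4{D^2}\le\frac{2a}{DL}.
\]
Hence $\pi_\tau(Z)\le\mu(Z)/(L_h+1)+4a/(DL)$.

Let $G$ be a uniformly random subset of $Z$ with $\ell q$ voters. Using $\ell<L_h+1\le2L$, we obtain
\[
\mathbb E[\pi_\tau(G)]=\frac{\ell\,\pi_\tau(Z)}{\mu(Z)}\le1-\frac t{L_h+1}+\frac{8a}{D\mu(Z)}\le1-\frac t{2L}+\frac t{4L}\le1-\frac1{4L}.
\]
The price $\pi_\tau(G)$ is a sum of $\ell q$ terms in $[0,2/(Lq)]$. Hoeffding's inequality, which also holds for sampling without replacement~\cite{Hoe63}, gives
\[
\Pr[\pi_\tau(G)>1]\le e^{-q/(32\ell)}\le e^{-q/(64L)} .
\]
By \eqref{eq:tree}, $|T|e^{-q/(64L)}<1$. So some $G$ has price at most $1$ for all these leaves $\tau$ simultaneously.
\end{proof}

\begin{lemma}\label{lem:force}
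Every committee that satisfies \ejr hits the true leaf.
\end{lemma}
\begin{proof}
Let $\tau$ be the true leaf and write $Y_h=Y^\tau_h$. Suppose that $W$ satisfies \ejr and does not hit $\tau$.

We first check that $\pi_\tau(N_c)\le1$ for every $c\in W$. This is trivial if $c$ has no supporters. If $c$ lies in a block of a node other than $\tau_0,\dots,\tau_p$, it holds by admissibility. If $c$ lies in the block appended by $\tau_h$ with $h\ge1$, then $N_c\subseteq Y_h$ and $\mu(N_c)\le L_h$, so it holds as well. Thus the left side of \eqref{eq:count} is at most $k$.

Now fix $0\le h\le p$. For $\ell\in\{1,\dots,L_h\}$ let $Z_\ell=\{i\in Y_h:u_i<\ell\}$. Every subset of $Y_h$ that is admissible for $\tau_h$ has $k$ common candidates. Since $W$ satisfies \ejr, $Z_\ell$ contains no such subset of mass $\ell$. By Lemma~\ref{lem:dense},
\[
\mu(Z_\ell)<2L+\frac{32aL}{D(L_h+1-\ell)}.
\]
Put $\delta=2L+32aH(2L)/D$. Summing over $\ell$ gives
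\[
\frac1{qL_h}\sum_{i\in Y_h}u_i\ge\frac1{L_h}\sum_{\ell=1}^{L_h}\big(\mu(Y_h)-\mu(Z_\ell)\big)\ge\mu(Y_h)-\delta .
\]
The set $Y_0$ counts twice in \eqref{eq:count}. So the right side of \eqref{eq:count} is at least
\[
k+\mu(Y_0)-(p+2)\delta\ge k+a/2-(p+2)\delta .
\]
But
\[
\frac{(p+2)\delta}a\le(p+2)\Big(\frac{2L}{k^{2/3}}+\frac{32H(2L)}D\Big)=O\Big(\frac1{\log\log k}\Big),
\]
which is less than $1/2$ for large $k$. The right side then exceeds $k$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $k$ be sufficiently large and let $n\ge k^3$ be a multiple of $k$. There is a distribution over elections with $n$ voters, $m\le4^n$ candidates and committee size $k$ with the following property. Every algorithm with at most $\log k/(7\log\log k)$ passes and $2^{n/(2k^2)}$ bits returns a committee satisfying \ejr with probability at most $1/10$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:force} with \eqref{eq:hit}.
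\end{proof}

\section{A Lower Bound for Approximate EJR}

The committee in Section~\ref{sec:exact} had almost no seats to spare. An approximation leaves many spare seats, so we now hide many leaves, which together contain a constant fraction of the voters.

Let $p\ge1$ and $1\le\alpha<(\log^{(p)}k)/6144$. In particular, $p<\log^*k\le\log k$. Put $\gamma=\lfloor(\log^{(p)}k)/12\rfloor$, so that $\gamma>256\alpha$. Let $R_0=1$ and, for $1\le h\le p$,
\[
g_h=\gamma\,2^{R_{h-1}+1},\qquad D_h=2^hg_h,\qquad r_h=D_h-g_h,\qquad R_h=r_hR_{h-1}.
\]
The number of routes is $R=R_p$. Put $\Delta=D_1\cdots D_p$ and $z=k/(\Delta2^R)$.

\begin{lemma}\label{lem:param}
We have $3R\le\log k$, $\Delta\le4R$, and $z\ge R\ge\max\{4\gamma,g_1,\dots,g_p\}$.
\end{lemma}
\begin{proof}
We have $R_1=4\gamma$, and $R_h\ge2R_{h-1}$ for all $h$. For $h\ge2$ this gives $R_{h-1}\ge h+1$ and $\gamma R_{h-1}\le R_{h-1}^2/4\le2^{R_{h-1}}/4$. Therefore
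\[
R_h\le2^{h+1}\cdot\gamma R_{h-1}\cdot2^{R_{h-1}}\le2^{3R_{h-1}}/4 .
\]
Since $3R_1\le\log^{(p)}k$, induction gives $3R_h\le\log^{(p+1-h)}k$, and so $3R\le\log k$. Next, $R/\Delta=\prod_{h=1}^p(1-2^{-h})\ge1/4$. Hence $z\ge2^{2R}/(4R)\ge R$. Finally, $R\ge R_1=4\gamma$ and $R\ge r_h\ge g_h$.
\end{proof}

If the path from the root to a leaf uses the slots $j_p,\dots,j_1$, the \emph{rank} of the leaf is $\sum_{h=1}^p(j_h-1)R_{h-1}$. It lies in $\{0,\dots,R-1\}$. Leaves of higher rank will have larger groups of supporters.

\begin{lemma}\label{lem:parties}
There are sets $X_v\subseteq N$ for $v\in T$ such that $X_{\mathrm{root}}=N$ and, for every node $v$ of height $h\ge1$ and every $x$, the sets $X_{v[x_1]},\dots,X_{v[x_1,\dots,x_{r_h}]}$ are disjoint subsets of $X_v$. Moreover, the set of each leaf of rank $\rho$ can be partitioned into $2^{R-\rho}$ \emph{parties} so that every such party $P$ satisfies:
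\begin{enumerate}
\item[(a)] $\mu(P)\ge z2^\rho/2$;
\item[(b)] if the leaf lies in the subtree of $v[x_1,\dots,x_{j-1},y]$, where $v$ has height $h$, and if $w=v[x_1,\dots,x_{j'}]$ with $j'\ge j$ and $x_j\ne y$, then $\mu(P\cap X_w)\le2z2^\rho/g_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v$ have height $h$. Call a voter of $X_v$ \emph{free} for the child $v[x_1,\dots,x_j]$ if she lies in none of the sets $X_{v[x_1,\dots,x_t]}$ with $t<j$. Each free voter joins the set of this child independently with probability $1/(D_h-j+1)$. At a leaf, each voter joins a uniformly random party.

A voter who is free for $v[x_1,\dots,x_j]$ ends up in $X_{v[x_1,\dots,x_{j'}]}$, for $j'\ge j$, with probability
\[
\frac1{D_h-j'+1}\prod_{t=j}^{j'-1}\Big(1-\frac1{D_h-t+1}\Big)=\frac1{D_h-j+1}\le\frac1{g_h}.
\]
The case $j=1$ shows that a party has expected mass $k/(\Delta2^{R-\rho})=z2^\rho$. In (b), a voter of $P$ is free for $v[x_1,\dots,x_j]$. The further choices that decide whether she lies in $X_w$ are independent of those that placed her in $P$. So $P\cap X_w$ has expected mass at most $z2^\rho/g_h$.

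Since $z\ge g_h$, each condition fails with probability at most $e^{-q/8}$. There are at most $2k|T|^2$ conditions, and \eqref{eq:tree} completes the proof.
\end{proof}

Fix such sets. For a leaf $v$, let $\calF_v$ be the family of its parties. All the families $\calF_{v,x}$ are empty. There are $R$ true leaves, and their sets are pairwise disjoint.

\begin{lemma}\label{lem:half}
Every committee that satisfies $\alpha$-\ejr hits more than half of the true leaves.
\end{lemma}
\begin{proof}
Suppose that $W$ satisfies $\alpha$-\ejr and misses at least $R/2$ true leaves. Give the price $1/(z2^\rho)$ to each voter in the set of a missed true leaf of rank $\rho$. Give the price $0$ to all other voters.

We claim that $\pi(N_c)\le1/\gamma$ for every $c\in W$. If $c$ has no supporters, or lies in the live block of a true leaf, then $\pi(N_c)=0$. Otherwise $N_c$ is a party of a leaf that is not true. Let $\rho$ be the rank of this leaf, and let $v$ be its lowest true ancestor, with height $h$ and pointers $x$. The leaf lies in the subtree of some $v[x_1,\dots,x_{j-1},y]$ with $y\ne x_j$. By disjointness, $N_c$ can meet the set of a true leaf only if that leaf lies in the subtree of $v[x_1,\dots,x_{j'}]$ for some $j'\ge j$. Such a true leaf has rank at least $\rho-(R_{h-1}-1)+(j'-j)$. By Lemma~\ref{lem:parties}(b),
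\[
\pi(N_c)\le\sum_{j'\ge j}\frac2{g_h}\,2^{R_{h-1}-1-(j'-j)}\le\frac{2^{R_{h-1}+1}}{g_h}=\frac1\gamma .
\]
So the left side of \eqref{eq:count} is at most $k/\gamma$.

Now let $P$ be a party of a missed true leaf of rank $\rho$, and put $\ell=\lfloor\mu(P)/(2\alpha)\rfloor$. Since $\mu(P)\ge z/2\ge2\gamma\ge2\alpha$, we have $1\le\ell\le k$ and $\ell\ge\mu(P)/(4\alpha)$. The voters of $P$ have $k$ common candidates. By $\alpha$-\ejr, those with $u_i<\ell$ have mass less than $\alpha\ell\le\mu(P)/2$. Therefore
\[
\frac1q\sum_{i\in P}\pi(i)u_i\ge\frac{\ell\,\mu(P)}{2z2^\rho}\ge\frac{\mu(P)^2}{8\alpha z2^\rho}\ge\frac{z2^\rho}{32\alpha}.
\]
The $2^{R-\rho}$ parties of the leaf together contribute at least $z2^R/(32\alpha)=k/(32\alpha\Delta)$. So the right side of \eqref{eq:count} is at least
\[
\frac{kR}{64\alpha\Delta}\ge\frac k{256\alpha}>\frac k\gamma,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:approx}
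Let $k$ be sufficiently large, let $n\ge k^3$ be a multiple of $k$, let $p\ge1$, and let $1\le\alpha<(\log^{(p)}k)/6144$. There is a distribution over elections with $n$ voters, $m\le4^n$ candidates and committee size $k$ with the following property. Every algorithm with $p$ passes and $2^{n/(2k^2)}$ bits returns a committee satisfying $\alpha$-\ejr with probability at most $1/5$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:param}, the parameters meet the assumptions of Section~\ref{sec:hidden}. By \eqref{eq:hit}, the algorithm hits at most $R/10$ true leaves in expectation. By Markov's inequality, it hits more than $R/2$ of them with probability at most $1/5$. Now apply Lemma~\ref{lem:half}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:approx} determine the best factor for $p$ passes up to an absolute constant. In particular, $\log^*k$ passes suffice for $22$-\ejr, while $\alpha$-\ejr needs at least $\log^*k-\log^*(6144\alpha)$ passes.

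\section{Discussion}

We have shown that, with limited memory, \ejr needs more passes over the candidates than \pjr, and that this remains true of every constant approximation of \ejr. Table~\ref{tab:summary} collects the bounds.

\begin{table}[h!]
\centering
\begin{tabular}{lll}
\toprule
Property&Passes that suffice&Passes that are needed\\
\midrule
\pjr&$1$ \cite{DHLS22}&$1$\\
$\alpha$-\ejr, fixed $\alpha\ge22$&$\log^*k$ (Thm.~\ref{thm:upper})&$\log^*k-O(1)$ (Thm.~\ref{thm:approx})\\
\ejr&$k$ \cite{BP23}&$\Omega(\log k/\log\log k)$ (Thm.~\ref{thm:exact})\\
\bottomrule
\end{tabular}
\caption{Passes in a worst-case order, with memory polynomial in $n$, $k$ and $\log m$.}
\label{tab:summary}
\end{table}

Theorem~\ref{thm:exact} applies to every rule that guarantees \ejr. It therefore limits MaxSwapPAV and any variant that makes many swaps in one pass. It also applies to stronger properties such as \ejr{}+~\cite{BP23} and the core. The lower bounds concern memory and passes, and they say nothing about running time when the whole election is stored.

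The hard elections have exponentially many candidates in terms of $n$. For fixed $k$ this can be avoided by replacing every voter with the same number of identical voters. A violation in the original election remains a violation, so the lower bounds are preserved. For any fixed $c\ge1$, choosing the number of copies suitably gives elections with $m\le n^{O(ck^2)}$ on which $n^c$ bits do not suffice.

The main open question is the gap in the last row of the table. We do not know whether exact \ejr can be achieved in a number of passes that is polylogarithmic in $k$. It would also be interesting to know whether reading the candidates in a random order reduces the number of passes.

\begin{thebibliography}{99}

\bibitem{ANRW15} N.~Alon, N.~Nisan, R.~Raz, and O.~Weinstein. Welfare maximization with limited interaction. In \emph{Proc.\ FOCS}, 2015.

\bibitem{AK18} S.~Assadi and S.~Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. In \emph{Proc.\ SODA}, 2018. arXiv:1801.02793.

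\bibitem{ABC17} H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh. Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem{AEH18} H.~Aziz, E.~Elkind, S.~Huang, M.~Lackner, L.~S\'anchez-Fern\'andez, and P.~Skowron. On the complexity of extended and proportional justified representation. In \emph{Proc.\ AAAI}, 2018.

\bibitem{AH17} H.~Aziz and S.~Huang. A polynomial-time algorithm to achieve extended justified representation. arXiv preprint, March 2017.

\bibitem{BP23} M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. In \emph{Proc.\ EC}, 2023.

\bibitem{CCM08} A.~Chakrabarti, G.~Cormode, and A.~McGregor. Robust lower bounds for communication and stream computation. In \emph{Proc.\ STOC}, 2008.

\bibitem{CW16} A.~Chakrabarti and A.~Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In \emph{Proc.\ SODA}, 2016. arXiv:1507.04645.

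\bibitem{DTH17} P.~Dey, N.~Talmon, and O.~van Handel. Proportional representation in vote streams. In \emph{Proc.\ AAMAS}, 2017. arXiv:1702.08862.

\bibitem{DHLS22} V.~Do, M.~Hervouin, J.~Lang, and P.~Skowron. Online approval committee elections. In \emph{Proc.\ IJCAI}, 2022. arXiv:2202.06830.

\bibitem{FHH25} Z.~Fitzsimmons, Z.~R. Hassan, and E.~Hemaspaandra. On the parallelizability of approval-based committee rules. arXiv preprint, 2025.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{KE24} S.~Kraiczy and E.~Elkind. A lower bound for local search proportional approval voting. In \emph{Proc.\ ESA}, 2024. arXiv:2408.02300.

\bibitem{LS23} M.~Lackner and P.~Skowron. \emph{Multi-Winner Voting with Approval Preferences}. Springer, 2023.

\bibitem{MNSW98} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57(1):37--49, 1998.

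\bibitem{SEL17} L.~S\'anchez-Fern\'andez, E.~Elkind, M.~Lackner, N.~Fern\'andez, J.~A. Fisteus, P.~Basanta Val, and P.~Skowron. Proportional justified representation. In \emph{Proc.\ AAAI}, 2017.

\bibitem{SLES17} P.~Skowron, M.~Lackner, E.~Elkind, and L.~S\'anchez-Fern\'andez. Optimal average satisfaction and extended justified representation in polynomial time. arXiv:1704.00293, 2017.

\bibitem{Droop26} On the complexity of the Droop core+ and local search proportional approval voting. arXiv:2612.20810, 2026.

\end{thebibliography}

\end{document}
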